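# Long-term memory in polynomial time: tracking recurring optima in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with long-term memory pays once to find a good decision, and much less when the environment returns to it. Against $s$ shifts among $m$ points of a $d$-dimensional set, the optimal regret is $\tilde\Theta(\sqrt{(md+s)T})$. The known algorithms with this guarantee take time exponential in $d$, while efficient ones for general convex sets pay $\tilde O(\sqrt{sdT})$. We consider concave utilities on any convex set with a linear optimization oracle. For every fixed integer $q\ge1$ we give a deterministic polynomial-time algorithm with regret
$$\tilde O\big(m^{1/(2q)}\sqrt{(s+d^q)T}\big),$$
which needs no knowledge of $m$ or $s$. Thus the price of a shift can be brought within a factor $m^\epsilon$ of optimal. Assuming the conjectured hardness of non-Gaussian component analysis, this bound is tight for polynomial-time learners when $d^q\le s\le d^{q+1-\epsilon}$ and $m$ is at most a small power of $d$. The same algorithm is unconditionally optimal, up to logarithms, against comparators in an unknown low-dimensional subspace.

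## 1 Introduction

In online optimization a learner picks $\rho_t\in\mathcal C\subset\mathbb R^d$ in each of $T$ rounds and earns $u_t(\rho_t)$. When the environment changes, a natural benchmark is the best sequence of points made of $s$ constant segments [14]. Environments often recur, so that this sequence uses only $m\ll s$ distinct points. Freund asked whether an efficient learner can profit from recurrence. Bousquet and Warmuth [5] answered this for an explicit list of experts, with an algorithm that keeps a weight for each one (see also [23]).

The question remains for decision sets too large to list, such as parameter vectors, paths or matchings. Balcan, Dick and Sharma [2] give two algorithms for continuous sets. Their Fixed Share forecaster has regret $\tilde O(\sqrt{sdT})$, so it pays for the dimension at every shift. They implement it in polynomial time by log-concave sampling. Their Generalized Share forecaster has regret $\tilde O(\sqrt{(md+s)T})$, but its efficient implementation is given only for $d=1$. How much of this improvement is available in polynomial time?

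*Our results*: For concave utilities, the answer is a staircase. The table lists worst-case rates up to logarithms, for $2\le m\le d^c$ and $sd\le T\le d^{O(1)}$, where $c=c(q,\epsilon)>0$.

| Number of segments | Unlimited time | Polynomial time |
|---|---|---|
| $m\le s\le d$ | $\sqrt{mdT}$ | $\sqrt{mdT}$ |
| $md\le s\le d^{2-\epsilon}$ | $\sqrt{sT}$ | $m^{1/2}\sqrt{sT}$ |
| $d^2\le s\le d^{3-\epsilon}$ | $\sqrt{sT}$ | $m^{1/4}\sqrt{sT}$ |
| $d^q\le s\le d^{q+1-\epsilon}$, $q\ge3$ | $\sqrt{sT}$ | $m^{1/(2q)}\sqrt{sT}$ |

The upper bounds are unconditional and hold for every $m$ (Theorem 4). The polynomial-time lower bounds in the last three rows assume the hardness of non-Gaussian component analysis (Theorem 15). They hold for linear utilities on the cube. Under that assumption, Generalized Share therefore has no polynomial-time implementation.

We also obtain the optimal regret $\tilde\Theta(\sqrt{r(d+s)T})$ against sequences of rank $r$ (Theorem 5). The sparse bound extends to utilities with dispersed discontinuities in a bounded number of additional parameters (Corollary 6).

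The closest efficient guarantee we know is due to Herbster, Pasteris and Tse [13]. For binary classification with kernels they obtain long-term memory with a shifting term $\tilde O(\sqrt{msT})$. Our case $q=1$ is a counterpart of their result for arbitrary convex sets. To our knowledge, the factor $\sqrt m$ had been neither improved nor shown necessary. A similar gap, between a polynomial and a logarithmic dependence on the number of labels, is known for online local learning [1].

The main idea is to control high moments of the regret. Our learner guarantees that, against every fixed point, the regrets on consecutive time blocks have a small $2q$-th moment. Hölder's inequality then bounds the regret against all pools at once, and no pool is ever identified.

Moments of order $2q$ are known to give a factor $m^{O(1/q)}$ in clustering from independent samples [10, 15, 16], where the relevant certificates go back to [3]. We need such a certificate along an adversarial sequence. We enforce it by defensive forecasting [19] with matrix exponential potentials [18], and handle constraints with a variant of the reduction in [7].

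*Overview*: Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 gives the regret bounds, and Section 5 the running time. Section 6 contains the lower bounds. Remaining proofs are in the appendix.

## 2 Problem setup

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, given by an oracle that maximizes linear functions over it. After translating and scaling, $0\in\mathcal C$ and the diameter is at most $1$. For a known $L\ge1$, let
$$\mathcal G=\{g:\ \|g\|\le L,\ \ |\langle g,v-v'\rangle|\le1\ \text{ for all } v,v'\in\mathcal C\}.$$
In round $t$ the learner plays $\rho_t\in\mathcal C$. The adversary, which may be adaptive, picks a concave $u_t$. The learner observes a supergradient $g_t$ of $u_t$ at $\rho_t$, and we assume $g_t\in\mathcal G$.

This normalization holds for all $L$-Lipschitz linear utilities with values in $[0,1]$. Our bounds depend only logarithmically on $L$. We write $C$ for absolute constants, and $\tilde O$ hides factors polylogarithmic in $dLT$ for fixed $q$.

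**Definition 1.** The regret against $\rho_1^*,\dots,\rho_T^*\in\mathcal C$ is $\sum_t(u_t(\rho_t^*)-u_t(\rho_t))$. Its maximum over sequences with at most $s$ constant segments and at most $m$ distinct points is the *($m$-sparse, $s$-shifted) regret* [2, 5]. Here $m\le s\le T$.

**Definition 2.** Write $\bar v=(1,v)\in\mathbb R^{d+1}$. The *rank* of a sequence is the dimension of the span of $\bar\rho_1^*,\dots,\bar\rho_T^*$. It is at most the number of distinct points.

By padding, assume that $T$ is a power of two. A *scale* is a power of two $\ell\le T$, and $\mathcal D_\ell$ is the partition of $[T]$ into consecutive *blocks* of length $\ell$. For an interval $I$ put
$$\mathrm{Reg}_I(v)=\sum_{t\in I}\langle g_t,v-\rho_t\rangle .$$
By concavity this bounds the regret against $v$ on $I$.

## 3 An online algorithm with long-term memory

Fix an integer $q\ge1$ and set
$$D=(d+1)\big\lceil1+\log_2(1+TL^2)\big\rceil,\qquad \Lambda=\ln(6qTD^q),\qquad B_\ell=2\sqrt{\Lambda\ell}.$$
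The algorithm encodes the regret of round $t$ in a vector $a_t\in\mathbb R^D$ with $\|a_t\|\le1$. It plays so that these vectors pass a list of tests that a martingale difference sequence would pass with high probability.

Before round $t$, a *test* specifies a linear map $a\mapsto X_t(a)$ from $\mathbb R^D$ to symmetric matrices of a fixed size. Its *score* is
$$S_t=\sum_{t'\le t}\big(X_{t'}(a_{t'})-X_{t'}(a_{t'})^2\big).$$
We use two families of tests. In rounds not mentioned, $X_t=0$.

**Norm tests.** There is one for each scale $\ell\ge4\Lambda$ and block $I\in\mathcal D_\ell$. For $t\in I$,
$$X_t(a)=\sqrt{\Lambda/\ell}\begin{pmatrix}0&a^\top\\ a&0\end{pmatrix}.$$

**Moment tests.** There is one for each order $k\le q$, scale $\ell$ and cutoff $j\in[\ell]$. Suppose $t$ is among the first $j$ rounds of its block in $\mathcal D_\ell$. Let $A$ be the sum of $a_{t'}$ over the earlier rounds of that block, and put
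$$P=A^{\otimes k},\qquad \dot P(a)=\sum_{i=1}^kA^{\otimes(i-1)}\otimes a\otimes A^{\otimes(k-i)},$$
$$X_t(a)=\eta\big(P\dot P(a)^\top+\dot P(a)P^\top\big),\qquad \eta=\frac1{4k^2B_\ell^{2k}}.$$
Thus $X_t(a)/\eta$ is the derivative of $A^{\otimes k}(A^{\otimes k})^\top$ in the direction $a$.

Together the tests place a linear bet on the next vector. Algorithm 1 chooses a point for which the bet earns almost nothing. It returns a bounded affine upper bound on the regret of the round.

> **Algorithm 1: Response**
>
> Input: $(\lambda,y)\in\mathbb R\times\mathbb R^d$.
>
> 1. If $\lambda\le1/T$, play any $\rho\in\mathcal C$ and return $h=(1/5,0)$.
> 2. Otherwise let $y'=y/\lambda$. Find $\rho\in\mathcal C$ and $g^\circ\in\mathcal G$ such that
> $$\langle g,y'-\rho\rangle\le\langle g^\circ,y'-v\rangle+1/T\quad\text{for all } g\in\mathcal G,\ v\in\mathcal C.\tag{1}$$
> Play $\rho$, observe the supergradient $g$, and return
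> $$h=\tfrac15\big(\min\{3,-\langle g-g^\circ,y'\rangle\},\ g-g^\circ\big).$$

A pair satisfying (1) exists by the minimax theorem.

> **Algorithm 2: Moment Forecaster**
>
> Input: order $q$.
>
> 1. Let $M=[\,I_{d+1}\ \ 0\,]\in\mathbb R^{(d+1)\times D}$.
> 2. For each $t=1,\dots,T$:
>
>    i. Define $z_t\in\mathbb R^D$ by $\langle z_t,a\rangle=\sum_{\text{tests}}\operatorname{tr}\big(e^{S_{t-1}}X_t(a)\big)$.
>
>    ii. Run Algorithm 1 on $(MM^\top)^{-1}Mz_t$. It plays $\rho_t$ and returns $h_t$.
>
>    iii. Let $a=M^\top(MM^\top)^{-1}h_t$. If $\|a\|\le1$, set $a_t=a$. Otherwise call the round *exceptional*, set $a_t=0$, and write $h_t$ into the first zero column of $M$.
>
>    iv. Update all scores.

Step iii learns a suitable Euclidean geometry, as in online ellipsoidal rounding [20].

## 4 Analysis of the algorithm

### 4.1 Regret bounds

The basic guarantee concerns one comparator point at a time. We write $x_+=\max\{x,0\}$.

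**Theorem 3.** *For every $v\in\mathcal C$, scale $\ell$ and integer $1\le k\le q$, Algorithm 2 satisfies*
$$\Big(\sum_{I\in\mathcal D_\ell}\mathrm{Reg}_I(v)_+^{2k}\Big)^{1/(2k)}\le C\sqrt\ell\,\Big(k\,(T/\ell)^{1/(2k)}+\Lambda\sqrt D\Big).$$

On a single block, regret of order $\sqrt{d\ell}$ can be forced. Theorem 3 says that the same point cannot be responsible for this in many blocks.

**Theorem 4.** *Simultaneously for all $m$, $s$ and $k\le q$, the ($m$-sparse, $s$-shifted) regret of Algorithm 2 is at most*
$$C\,m^{1/(2k)}\sqrt{sT}\,\Big(\gamma_k+\frac{\Lambda\sqrt D}{s^{1/(2k)}}\Big),\tag{2}$$
*where $\gamma_1=\log_2(2T)$ and $\gamma_k=k$ for $k\ge2$. In particular it is $\tilde O\big(m^{1/(2q)}\sqrt{(s+d^q)T}\big)$.*

**Theorem 5.** *Simultaneously for all $r$ and $s$, the regret of Algorithm 2 against sequences of rank $r$ with $s$ segments is at most*
$$C\sqrt{rT}\,\big(\sqrt s\log(2T)+\Lambda\sqrt D\big)=\tilde O\big(\sqrt{r(d+s)T}\big).$$

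Theorem 3 also lets us combine copies of the algorithm to allow discontinuities. Recall from [2] that utilities are *$\beta$-dispersed* if the following holds for every $\epsilon\ge T^{-\beta}$. The largest number of them that fail to be $L$-Lipschitz on one ball of radius $\epsilon$ is $\tilde O(\epsilon T)$ in expectation.

**Corollary 6.** *Fix $d_0$ and $\beta\in(0,1]$. Let $u_t:[0,1]^{d_0}\times\mathcal C\to[0,1]$ be oblivious, $\beta$-dispersed and fully revealed after each round. Suppose that each $u_t(x,\cdot)$ is concave with supergradients in $\mathcal G$. Given $m$ and $s$, a polynomial-time algorithm has expected ($m$-sparse, $s$-shifted) regret*
$$\tilde O\big(m^{1/(2q)}\sqrt{(s+d^q)T}+(m+L)T^{1-\beta}\big).$$

Theorem 5 and Corollary 6 are proved in Appendix A.

### 4.2 Proofs and insights

We first check that the vectors $a_t$ encode the regret.

**Lemma 7 (Algorithm 1).** *The output satisfies $\langle h,(\lambda,y)\rangle\le1/T$ and $\|h\|\le L$. For all $v\in\mathcal C$,*
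$$|\langle h,\bar v\rangle|\le1\qquad\text{and}\qquad\langle g,v-\rho\rangle\le5\langle h,\bar v\rangle+1/T.$$

*Proof.* The case $\lambda\le1/T$ is immediate. Otherwise let $h_0=\min\{3,-\langle g-g^\circ,y'\rangle\}$. Then $5\langle h,(\lambda,y)\rangle=\lambda(h_0+\langle g-g^\circ,y'\rangle)\le0$. Adding $\langle g,v-y'\rangle$ to both sides of (1) gives
$$\langle g,v-\rho\rangle\le\langle g-g^\circ,v-y'\rangle+1/T.\tag{3}$$
Taking $v=0$ shows that $h_0\in[-2,3]$. Since $|\langle g-g^\circ,v\rangle|\le2$, we get $|\langle h,\bar v\rangle|\le1$. Also $\|h\|\le(3+2L)/5\le L$. If $h_0<3$, the last claim is (3). If $h_0=3$, then $5\langle h,\bar v\rangle\ge1\ge\langle g,v-\rho\rangle$. ∎

Let $M_*$ be the final value of $M$. Put $w(v)=M_*^\top\bar v$ and $A_I=\sum_{t\in I}a_t$. Let $n_I$ be the number of exceptional rounds in $I$.

**Lemma 8.** *There are at most $D-d-1$ exceptional rounds. In every other round $M_*a_t=h_t$. For all $v\in\mathcal C$ we have $\|w(v)\|^2\le D$, $|\langle a_t,w(v)\rangle|\le1$, and*
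$$\mathrm{Reg}_I(v)\le5\langle A_I,w(v)\rangle+n_I+|I|/T.\tag{4}$$

*Proof.* In an exceptional round $h_t^\top(MM^\top)^{-1}h_t>1$, so appending $h_t$ at least doubles $\det(MM^\top)$. This determinant starts at $1$ and is at most $(1+TL^2)^{d+1}$. This bounds the number of such rounds, and shows that a zero column is always available.

In any other round, $Ma_t=h_t$ and $a_t$ is supported on the columns already filled. Hence $M_*a_t=h_t$ and $\langle a_t,w(v)\rangle=\langle h_t,\bar v\rangle$. Every coordinate of $w(v)$ lies in $[-1,1]$, by Lemma 7 and $\|v\|\le1$. Finally, (4) follows from Lemma 7, charging $1$ for each exceptional round. ∎

Next, every test passes on every sequence.

**Lemma 9.** *At all times, every score satisfies $S_t\preceq\Lambda I$. Every prefix $J$ of a block of length $\ell$ satisfies $\|A_J\|\le B_\ell$.*

*Proof.* Let $\Phi_t=\sum_{\text{tests}}\operatorname{tr}e^{S_t}$. Counting tests gives $\Phi_0\le2T(D+1)+2qTD^q\le5qTD^q$. We prove by induction that $\Phi_t\le\Phi_0+t/T$. This is at most $e^\Lambda$, so it implies $S_t\preceq\Lambda I$.

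It also implies the bound for prefixes ending at $t$. If $\ell<4\Lambda$, then $\|A_J\|\le\ell\le B_\ell$. Otherwise the norm test of the block has $X_{t'}(a_{t'})^2\preceq(\Lambda/\ell)I$. Its score therefore has an eigenvalue of at least $\sqrt{\Lambda/\ell}\,\|A_J\|-\Lambda$, which gives $\|A_J\|\le B_\ell$.

Suppose the claim holds before round $t$, and write $X=X_t(a_t)$. Norm tests have $\|X\|\le1/2$ by definition. Moment tests have $\|X\|\le2\eta kB_\ell^{2k-1}\le1/2$ by the prefix bound. We use the Golden–Thompson inequality $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. They give
$$\operatorname{tr}e^{S_t}\le\operatorname{tr}\big(e^{S_{t-1}}e^{X-X^2}\big)\le\operatorname{tr}e^{S_{t-1}}+\operatorname{tr}\big(e^{S_{t-1}}X\big).$$
Hence $\Phi_t\le\Phi_{t-1}+\langle z_t,a_t\rangle$. The last term is zero in an exceptional round. Otherwise it equals $\langle(MM^\top)^{-1}Mz_t,h_t\rangle$, which is at most $1/T$ by Lemma 7. ∎

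We now evaluate the moment tests on tensor powers. Fix a scale $\ell$ and any $w\in\mathbb R^D$. For $I\in\mathcal D_\ell$, let $\delta_{I,i}=\langle a_t,w\rangle$, where $t$ is the $i$-th round of $I$. Let $\alpha_{I,i}=\delta_{I,1}+\dots+\delta_{I,i}$, with $\alpha_{I,0}=0$ and the convention $0^0=1$.

**Lemma 10.** *For all $k\le q$ and $j\le\ell$,*
$$\sum_I\alpha_{I,j}^{2k}\le\frac1{8\ell}\sum_{i<j}\sum_I\alpha_{I,i}^{2k}+2k^2\sum_{i=1}^j\sum_I\delta_{I,i}^2\big(\alpha_{I,i-1}^{2k-2}+\alpha_{I,i}^{2k-2}\big)+4k^2\Lambda\big(4\Lambda\ell\|w\|^2\big)^k.$$

*Proof.* Consider the test $(k,\ell,j)$ and let $W=w^{\otimes k}$. In round $i\le j$ of block $I$, write $\alpha=\alpha_{I,i-1}$, $\delta=\delta_{I,i}$ and $X=X_t(a_t)$. Then $\langle P,W\rangle=\alpha^k$ and $\langle\dot P,W\rangle=k\alpha^{k-1}\delta$, so
$$W^\top XW=2\eta k\,\alpha^{2k-1}\delta,\qquad XW=\eta\big(k\alpha^{k-1}\delta\,P+\alpha^k\dot P\big).$$
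Lemma 9 gives $\|P\|\le B_\ell^k$ and $\|\dot P\|\le kB_\ell^{k-1}$. By the choice of $\eta$,
$$W^\top X^2W=\|XW\|^2\le\frac\eta2\Big(\alpha^{2k-2}\delta^2+\frac{\alpha^{2k}}{B_\ell^2}\Big).$$
Substitute these into $W^\top S_TW\le\Lambda\|w\|^{2k}$ and divide by $\eta$. With sums over all $I$ and $i\le j$,
$$\sum2k\,\alpha^{2k-1}\delta\le\frac12\sum\alpha^{2k-2}\delta^2+\frac1{8\ell}\sum\alpha^{2k}+4k^2\Lambda\big(4\Lambda\ell\|w\|^2\big)^k.\tag{5}$$
Taylor's theorem gives
$$(\alpha+\delta)^{2k}-\alpha^{2k}\le2k\,\alpha^{2k-1}\delta+k(2k-1)\,\delta^2\big(\alpha^{2k-2}+(\alpha+\delta)^{2k-2}\big).$$
The left side telescopes within each block. Sum, apply (5), and use $k(2k-1)+\frac12\le2k^2$. ∎

The dimension enters Lemma 10 only through the last term, which does not grow with the number of blocks. This is the source of the memory.

*Proof of Theorem 3.* Take $w=w(v)$ and let $F=\max_{j\le\ell}\sum_I\alpha_{I,j}^{2k}$. For each $i$, Hölder's inequality gives $\sum_I\alpha_{I,i}^{2k-2}\le(T/\ell)^{1/k}F^{1-1/k}$. Since $|\delta_{I,i}|\le1$, Lemma 10 yields
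$$\tfrac78F\le4k^2\ell\,(T/\ell)^{1/k}F^{1-1/k}+4k^2\Lambda(4\Lambda\ell D)^k.$$
One of the two terms on the right is at least $\frac25F$. So either $F^{1/k}\le10k^2\ell(T/\ell)^{1/k}$ or $F\le10k^2\Lambda(4\Lambda\ell D)^k$. In both cases
$$F^{1/(2k)}\le C\sqrt\ell\,\big(k(T/\ell)^{1/(2k)}+\Lambda\sqrt D\big).$$
Now apply (4) and the triangle inequality for the $2k$-norm. The vector $(n_I)$ has $2k$-norm at most $(\sum_In_I^2)^{1/2}\le\sqrt{\ell D}$. The vector $(|I|/T)$ has $2k$-norm at most $1$. ∎

*Proof of Theorem 4.* Let $\ell_0$ be the largest scale with $\ell_0\le T/s$. Each segment of the comparator is a disjoint union of blocks of length at most $\ell_0$, with at most two blocks of each smaller length. Since $T/\ell_0\le2s$, this uses at most $2s$ blocks at each scale.

Let $v_1,\dots,v_m$ be the points of the comparator. By Hölder's inequality and Theorem 3, the blocks of scale $\ell$ contribute at most
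$$(2s)^{1-\frac1{2k}}\Big(\sum_{i=1}^m\sum_{I\in\mathcal D_\ell}\mathrm{Reg}_I(v_i)_+^{2k}\Big)^{\frac1{2k}}\le C\,s^{1-\frac1{2k}}m^{\frac1{2k}}\Big(k\,T^{\frac1{2k}}\ell^{\frac12-\frac1{2k}}+\Lambda\sqrt{D\ell}\Big).$$
Sum over the scales $\ell\le T/s$. Both sums are geometric, except for the first when $k=1$, which has at most $\log_2(2T)$ equal terms. This gives (2). The last claim follows from $s^{\frac12-\frac1{2k}}x\le\sqrt s+x^k$ with $x=\Lambda\sqrt D$. ∎

**Remark.** The bound (2) also covers drifting mixtures $\rho_t^*=\sum_i\pi_{t,i}v_i$ of $m$ unknown points, with $s=1+\frac12\sum_t\|\pi_{t+1}-\pi_t\|_1$. To see this, couple indices $i_t\sim\pi_t$ so that the expected number of segments is $s$. The linearized regret is affine in the comparator and (2) is concave in $s$, so Jensen's inequality applies.

## 5 Efficient implementation

**Theorem 11.** *Algorithm 2 can be implemented with $\mathrm{poly}(D^q,T)$ arithmetic operations and oracle calls.*

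*Proof.* There are $O(qT)$ tests, each of size at most $D^q+1$. It suffices to compute $z_t$ to Euclidean accuracy $1/T$. This adds at most $1$ to $\Phi_T$, which the choice of $\Lambda$ allows.

It remains to find a pair satisfying (1). By Lemma 9 and $MM^\top\succeq I$, we have $\|y'\|\le Te^\Lambda$. The set $\mathcal G$ lies between the balls of radii $1$ and $L$, and two oracle calls separate over it. The function $f(g)=\min_{v\in\mathcal C}\langle g,y'-v\rangle$ is concave, and one call gives its value and a supergradient. So the ellipsoid method [12] finds, in polynomial time, a query point $g^\circ$ that maximizes $f$ over $\mathcal G$ to within $1/(2T)$.

Let $V$ be the set of points returned when evaluating $f$. The same run is valid for the function $\min_{v\in V}\langle g,y'-v\rangle$, whose maximum is therefore at most $f(g^\circ)+1/(2T)$. By the minimax theorem, some $\rho\in\operatorname{conv}V$ has $\max_{g\in\mathcal G}\langle g,y'-\rho\rangle\le f(g^\circ)+1/(2T)$. A second convex program, over the weights on $V$, finds such a point with a further error of $1/(2T)$. This gives (1). ∎

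The point $\rho$ comes as an explicit mixture of oracle answers. For linear utilities we may play a random answer from that mixture. Theorems 4 and 5 therefore hold in expectation, against oblivious adversaries, for every combinatorial family with efficient linear optimization. Examples are paths in acyclic graphs, spanning trees, matchings and permutations.

## 6 Lower bounds

In this section $\mathcal C=[-1,1]^d$, and the utilities are linear with values in $[0,1]$. After rescaling, this is the setting of Section 2 with $L\le\sqrt d$. We begin with the usual random-sign bounds, which apply to all learners.

**Proposition 12.** *For $2\le m\le s$, the worst-case ($m$-sparse, $s$-shifted) regret is $\Omega(\min\{T,\sqrt{(md+s)T}\})$. For $2\le r\le\min\{d,s\}$, the worst-case regret against sequences of rank $r$ with $s$ segments is $\Omega(\min\{T,\sqrt{r(d+s)T}\})$.*

The proof is in Appendix B. It shows that Theorem 5 is tight up to logarithms. So is Theorem 4 when $s\le d$ or $m$ is polylogarithmic.

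For the other regimes we reduce from *non-Gaussian component analysis*. For a law $\nu$ on $\mathbb R$, let $\nu^\circ$ be the law of $(Y+Z)/\sqrt2$, where $Y\sim\nu$ and $Z\sim N(0,1)$ are independent. The task is to distinguish samples of $N(0,I_n)$ from samples that have law $\nu^\circ$ along a hidden, uniformly random direction and are standard Gaussian, independently, on its orthogonal complement.

**Hypothesis 13.** *For every integer $q\ge1$ and every $\epsilon>0$ there is $c>0$ with the following property. Let $\nu_n$ be supported on $O(1)$ points of $[-n^c,n^c]$ and have the first $2q+1$ moments of $N(0,1)$. Then no polynomial-time algorithm, even a non-uniform one, solves the task from $n^{q+1-\epsilon}$ samples with error probability tending to zero.*

This is an unproved average-case assumption. The threshold $n^{q+1}$ is the one indicated by low-degree and sum-of-squares lower bounds [9, 11, 17]. Appendix B recalls the low-degree calculation for our parameters. The added noise $Z$ excludes the noiseless instances that lattice methods solve [22].

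We need a law with Gaussian low moments and a small distant atom. Such laws appear in the lower bounds of [10].

**Lemma 14.** *For each $q$ there are $c_q\in(0,1]$ and $m_q$ such that the following holds for $m\ge m_q$ and $\theta=c_qm^{1/(2q)}$. Some law $\nu$ on $2q+4$ points of $[-\theta,\theta]$ has the first $2q+1$ moments of $N(0,1)$ and gives mass $1/m$ to $\theta$.*

*Proof.* Take the Gauss–Hermite quadrature with nodes $x_1,\dots,x_{2q+2}$ and weights $p_j>0$. Let $L_j$ be the Lagrange polynomials of these nodes. Put mass $1/m$ at each of $\pm\theta$, and mass $p_j-(L_j(\theta)+L_j(-\theta))/m$ at $x_j$. By interpolation, the integrals of polynomials of degree at most $2q+1$ are unchanged.

The even part of $L_j$ has degree at most $2q$, so the correction to $p_j$ is $O_q((1+\theta^{2q})/m)$. For small $c_q$ and large $m$, all masses are positive and $\theta>\max_j|x_j|\ge1$. ∎

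**Theorem 15.** *Assume Hypothesis 13, and fix $q\ge1$ and $\epsilon\in(0,1)$. There are $c,c'>0$ with the following property. Let $m,s,T$ be functions of $d$ satisfying*
$$m_q\le m\le d^c,\qquad m\le s\le d^{q+1-\epsilon},\qquad sd\le T\le d^{O(1)}.$$
*Then every polynomial-time learner, for infinitely many $d$, has expected ($m$-sparse, $s$-shifted) regret at least $c'\,m^{1/(2q)}\sqrt{sT}/\log T$ on some fixed sequence of linear utilities.*

*Proof.* We hide $m$ directions so that in a typical segment one of them has an unusually large payoff. We then remove them one at a time, as in the hybrid argument of [6]. Take $\nu$ and $\theta$ from Lemma 14, and let $d=2n$ be large. Choose $c<\epsilon/6$, and smaller than the constant of Hypothesis 13 for $(q,\epsilon/2)$.

*The instances.* For $0\le i\le m$, define a law $Q_i$ on $(y_1,\dots,y_s)$. Draw a Haar orthogonal matrix $U\in\mathbb R^{d\times d}$ and set $y_b=U\xi_b$. The coordinates of all the $\xi_b$ are independent. The first $i$ coordinates of each have law $\nu^\circ$, and the others are standard Gaussian.

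Let $\kappa=\lfloor T/(sd)\rfloor$. Segment $b$ has $\kappa$ rounds for each coordinate $j$. In these rounds put $j_t=j$ and
$$\zeta_t=y_{b,j}/\sqrt\kappa+Z_t-\bar Z,$$
where the $Z_t$ are fresh standard Gaussians and $\bar Z$ is their mean over these $\kappa$ rounds. Let $\hat\zeta_t$ be $\zeta_t$ clipped to $[-\tau,\tau]$, where $\tau=C\sqrt{\log T}$ for a large $C$. The utility is
$$u_t(\rho)=\frac12+\frac{\hat\zeta_t\,\rho_{j_t}}{2\tau}.$$
Leftover rounds, of which there are at most $T/2$, have constant utility $1/2$. The learner earns $T/2+\Gamma/(2\tau)$, where $\Gamma=\sum_t\hat\zeta_t\,(\rho_t)_{j_t}$. Write $\mathbb E_i$ for expectation under $Q_i$.

*Mean and variance.* Under $Q_0$ the $\zeta_t$ are independent standard Gaussians. Hence $\mathbb E_0\Gamma=0$ and $\mathbb E_0e^{x\Gamma}\le e^{x^2T/2}$ for all $x$. Averaging over Gaussian $x$ gives $\mathbb E_0e^{\Gamma^2/(4T)}\le\sqrt2$.

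By convexity, $\mathrm{KL}(\nu^\circ\,\|\,N(0,1))\le\frac12\ln2$, so $\mathrm{KL}(Q_i\|Q_0)\le sm$. The entropy inequality $\mathbb E_if\le\mathrm{KL}(Q_i\|Q_0)+\ln\mathbb E_0e^f$ now gives
$$\mathbb E_i\Gamma^2\le8smT\qquad\text{for all } i.\tag{6}$$

*The comparator under $Q_m$.* Since $\theta\sqrt m\le m\le\sqrt d$, each $\xi_b$ has norm at most $3\sqrt d$ except with probability $e^{-d/2}$. A coordinate of a uniform unit vector exceeds $x/\sqrt d$ in absolute value with probability at most $2e^{-x^2/2}$. So with probability at least $1-T^{-2}$, no clipping occurs and all entries of $U$ have absolute value at most $\tau/\sqrt d$.

On this event the points $v_i=\sqrt d\,Ue_i/\tau$, for $i\le m$, lie in the cube. Playing $v_i$ throughout segment $b$ contributes $\sqrt{\kappa d}\,\xi_{b,i}/\tau$ to the comparator's value of $\Gamma$. The comparator picks the best $i$ in each segment. Off this event it plays $0$.

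Among $m$ draws from $\nu$, the value $\theta$ appears with probability at least $1-1/e$. Thus
$$\mathbb E\max_{i\le m}\xi_{b,i}\ge(1-2/e)\,\theta/\sqrt2\ge\theta/6.$$
By Cauchy–Schwarz, removing the bad event changes this by at most $\sqrt m/T=o(1)$. Since $s\sqrt{\kappa d}\ge\sqrt{sT/2}$, the comparator's expected value of $\Gamma$ is at least $\theta\sqrt{sT}/(10\tau)$.

Suppose that for all large $d$ the learner's expected regret is at most $\theta\sqrt{sT}/(40\tau^2)$ on every sequence. Then $\mathbb E_m\Gamma\ge\theta\sqrt{sT}/(20\tau)$. So for some $i\le m$,
$$\mathbb E_i\Gamma-\mathbb E_{i-1}\Gamma\ge\Delta:=\frac{\sqrt{sT}}{20\tau m}.$$

*The distinguisher.* Take $s$ challenge samples in $\mathbb R^n$. Append to each $i-1$ independent coordinates of law $\nu^\circ$, and then Gaussian coordinates up to dimension $d$. Apply one fresh Haar rotation to the whole batch. In the Gaussian case the batch has law $Q_{i-1}$. In the other case it has law $Q_i$, whatever the hidden direction is. Run the learner on the resulting utilities and record $\Gamma$.

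Repeat this with $J=\lceil m^3\tau^2\log d\rceil$ fresh batches. The recorded values are independent. Compare their average with $(\mathbb E_i\Gamma+\mathbb E_{i-1}\Gamma)/2$, where this threshold and $i$ are given as advice. By (6) and Chebyshev's inequality, the error probability is at most $32smT/(J\Delta^2)=O(1/\log d)$. For large $d$ the number of samples is $sJ\le n^{q+1-\epsilon/2}$. This contradicts Hypothesis 13. ∎

**Corollary 16.** *Under Hypothesis 13, no polynomial-time learner guarantees regret $\tilde O\big(m^{o(1)}\sqrt{sT}+\mathrm{poly}(m,d)\sqrt T\big)$, even for linear utilities on the cube. Unconditionally, for each $\epsilon>0$ some polynomial-time learner guarantees $\tilde O\big(m^{\epsilon}\sqrt{sT}+\mathrm{poly}(m,d)\sqrt T\big)$.*

*Proof.* For the first claim, apply Theorem 15 with $s=d^q$, $m=\lfloor d^c\rfloor$ and $T=sd$. Take $q$ so large that $\sqrt s$ exceeds the polynomial. The second claim follows from Theorems 4 and 11. ∎

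## 7 Discussion and open problems

Long-term memory is available in polynomial time on any convex set over which one can optimize. Each further factor of $d$ in the number of shifts lets the learner use one more even moment. Under Hypothesis 13, no efficient learner does better for small pools.

Several questions remain open.

- The computational lower bound does not cover large pools or the windows $d^{q+1-\epsilon}<s<d^{q+1}$. It would also be valuable to base it on planted clique or on a worst-case assumption.
- The upper bounds need supergradients in $\mathcal G$. For nonlinear utilities this is stronger than the bounded range assumed in [2]. Corollary 6 likewise does not cover discontinuities in all $d$ parameters.
- The running time is a large polynomial, and we report no experiments.
- We do not know the efficient rates under bandit feedback.

## Appendix

### A Low rank and discontinuities

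*Proof of Theorem 5.* Let $K$ be the convex hull of the vectors $\pm\bar\rho_t^*$, a symmetric body in their $r$-dimensional span. By John's theorem [4], there is a basis $f_1,\dots,f_r$ of this span such that
$$\Big\{\sum_ix_if_i:\|x\|\le1\Big\}\subseteq K\subseteq\Big\{\sum_ix_if_i:\|x\|\le\sqrt r\Big\}.$$
Let $h$ be any $h_t$ or any column of $M_*$. Then $|\langle h,\cdot\rangle|\le1$ on $K$, so $\sum_i\langle h,f_i\rangle^2\le1$. For $w_i=M_*^\top f_i$, Lemma 8 therefore gives
$$\sum_i\|w_i\|^2\le D,\qquad\sum_i\langle a_t,w_i\rangle^2\le1.$$
Apply Lemma 10 with $k=1$ to each $w_i$ and add the inequalities. Let $F$ be the maximum over $j$ of the resulting left side. Then $F\le F/8+4T+16\Lambda^2\ell D$, and so
$$\sum_{I\in\mathcal D_\ell}\sum_i\langle A_I,w_i\rangle^2\le C(T+\Lambda^2\ell D).$$

Every comparator point $v$ satisfies $\langle A_I,w(v)\rangle^2\le r\sum_i\langle A_I,w_i\rangle^2$. Decompose the segments as in the proof of Theorem 4. By Cauchy–Schwarz, the at most $2s$ blocks of scale $\ell$ contribute at most $C\sqrt{rs(T+\Lambda^2\ell D)}$ to the first term of (4). Summing over $\ell\le T/s$ gives the stated bound. The other terms of (4) total at most $\min\{D,T\}+1\le2\sqrt{DT}$. ∎

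*Proof of Corollary 6.* Take a $1/T$-net of $[0,1]^{d_0}$ with $N=O(T^{d_0})$ points. For each net point $x$, run a copy of Algorithm 2 on $u_t(x,\cdot)$, and treat the copies as experts. For $N$ experts with rewards in $[0,1]$, a $\mathrm{poly}(N,T)$-time algorithm has expected ($m$-sparse, $s$-shifted) regret $O(\sqrt{T(s\log T+m\log N)})$ [5; 23, Theorem 1].

Round the first component of each of the $m$ comparator points to the net. By dispersion this costs $\tilde O((m+L)T^{1-\beta})$ in expectation. Compare with the sequence of copies indexed by the rounded components. Theorem 3 holds for each comparator point and its own copy. The proof of Theorem 4 uses nothing else, so this sequence of copies has regret at most (2) against the rounded comparator. Add the three bounds, using $m\le s$. ∎

### B Lower bounds

*Proof of Proposition 12.* Use $p$ phases and the first $d'$ coordinates. Take $n=\min\{T,pd'\}$ pairs of a phase and a coordinate $j$, and give each pair $\lfloor T/n\rfloor$ rounds. In those rounds $u_t(\rho)=(1+\sigma_t\rho_j)/2$, with independent uniform signs $\sigma_t$. Other rounds have utility $1/2$.

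Every learner earns $T/2$ in expectation. The comparator picks the better sign for each pair and sets unused coordinates to zero. Since $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$, it earns $T/2+\Omega(\sqrt{nT})$.

For the sparse bound take $(p,d')=(m,d)$ and $(s,1)$. For the rank bound take $(p,d')=(r,d)$ and $(s,r-1)$. ∎

*Evidence for Hypothesis 13.* The following standard calculation [17, 21] is not used in any proof. Let $b_j$ be the normalized Hermite coefficients of $\nu_n^\circ$. Then $b_0=1$, and $b_j=0$ for $1\le j\le2q+1$. Also $|b_j|\le(2n^c)^j$ for $j\le n^c$.

For independent uniform unit vectors $v,v'$, we have $0\le\mathbb E\langle v,v'\rangle^j\le(j/n)^{j/2}$. With $N$ samples, the projection of the likelihood ratio onto polynomials of degree at most $n^c$ therefore has squared norm
$$\sum_{j_1+\dots+j_N\le n^c}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_N}\prod_ib_{j_i}^2\ \le\ \Big(1+\sum_{j\ge2q+2}\big(4n^{(5c-1)/2}\big)^j\Big)^N.$$
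This is $1+o(1)$ when $N\le n^{q+1-\epsilon}$ and $5c(q+1)<\epsilon$.
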